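# Matching Bounds for the Number of Near-Optimal Vertices of a Random Linear Program, and a Limit to Early Termination in Phase II

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider linear programs

$$\text{maximize } v^Tx \ \text{ subject to } \ a_1^Tx\le 1,\dots,a_m^Tx\le 1, \tag{P}$$

where $a_1,\dots,a_m,v$ are independent and uniformly distributed on the unit sphere of $\mathbb R^n$. This is *uni*-RSM, the uniform case of Borgwardt's Rotation-Symmetry-Model [6]. The feasible region is called $X$. With probability one, every vertex has exactly $n$ active constraints, and no two vertices have the same objective value. When an optimal vertex $x_{opt}$ exists, we write

- $\operatorname{gap}(x)=(v^Tx_{opt}-v^Tx)/v^Tx_{opt}$ for the *relative gap* of $x$,
- $N(\varepsilon)$ for the number of vertices with gap at most $\varepsilon$,
- $U_N$ for the gap of the $N$-th best vertex,
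- $\Delta(x)$ for the number of constraints active at a vertex $x$ but not at $x_{opt}$.

Huhn and Borgwardt [9] analyse Phase II of an interior-point method (IPM) using a single property of its iterates, the reduction guarantee

$$\operatorname{gap}(x_l)\le \Big(1-\frac1{R(m)}\Big)^l G_0 . \tag{1}$$

Here $G_0$ is the initial relative duality gap. Once an iterate is better than the second best vertex, it lies in their *safety region*, and a vertex-finding procedure delivers $x_{opt}$. For fixed $n$ and $m\to\infty$ they obtain $R(m)\,O(\ln m)$ iterations on average.

One could stop earlier, at the level of the $N$-th best vertex, and finish with fewer than $N$ pivot steps. The gain depends on how fast $U_N$ grows with $N$, and we determine this growth.

Termination has been studied further in [10], in another stochastic model in [3], and under smoothing in [17]. These papers give upper bounds on the effort needed to isolate the optimal solution. The optimal value of random linear programs is treated in [4] and [18]. For combinatorial problems, Aldous and Percus [2] introduced a scaling exponent relating the loss in objective value to the distance from the optimum. They predicted the value 3 for matchings and tours, and the value 2 was proved for spanning trees in [1]. We know of no earlier determination of the order of $\ln N(\varepsilon)$ or $U_N$ for (P).

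Our results are expressed in the unit

$$\varepsilon_0=\frac{1}{n^4\big((m/n)^{2/(n-1)}-1\big)} .$$

The main result is that there are absolute constants $c,C>0$ such that, for all $m\ge Cn$ and $C\le k\le cn$,

$$e^{ck}\le N(k^3\varepsilon_0)\le e^{Ck}\qquad\text{with probability at least } 1-e^{-ck}.$$

Thus $U_N$ has order $\varepsilon_0(\ln N)^3$ for $C\le \ln N\le cn$. Admitting $N$ candidate vertices instead of one enlarges the safety gap only to this level.

We also prove a lower bound for the algorithm of [9]. Suppose every test is followed by up to $p$ pivot steps of any rule, where $C\le p\le cn$. With probability at least $1-e^{-c\sqrt p}$, property (1) cannot guarantee success before roughly $R(m)\ln\big(G_0/(p^3\varepsilon_0)\big)$ iterations. This bound concerns what follows from (1). A particular IPM may have better placed iterates.

Section 2 describes the termination procedure. Section 3 gives the distribution of (P) as seen from its optimal vertex. Sections 4 and 5 contain the upper and the lower estimates, and Section 6 combines them.

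## 2 A Termination Procedure with Pivot Steps

The procedure VF of [9] starts at a point of $\operatorname{Int}X$ with the direction $d_0=v$. It moves along $d_l$ until a new constraint becomes active. Then $d_{l+1}$ is the projection of $v$ onto the orthogonal complement of the active $a_i$. After $n$ steps it arrives at a vertex. It never decreases the objective and never releases a constraint.

**Algorithm II($p$).** Fix a pivot rule. At the iterate $x_l$:

1) Apply VF, followed by at most $p$ pivot steps.
2) Stop if the optimal vertex has been reached. Otherwise compute $x_{l+1}$ by the IPM.

For $p=0$ this is Algorithm II of [9]. Let $K(p)$ be the least $l$ such that step 1) succeeds from *every* interior point satisfying (1). This is the number of iterations guaranteed by (1). Lemma 4 of [9] is an upper bound on $K(0)$.

**Lemma 1:**

a) *If $\operatorname{gap}(x)\le U_p$ and every pivot step improves the objective, then step 1) succeeds from $x$.*

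b) *Let $j_1,\dots,j_q$ be active at a vertex $\bar x$ but not at $x_{opt}$. Let $d_l$ be the projection of $v$ onto $\{a_{j_1},\dots,a_{j_l}\}^\perp$, and suppose $a_{j_l}^Td_{l-1}>0$ for all $l\le q$. Then arbitrarily close to $\bar x$ there are interior points from which VF returns a vertex with $\Delta\ge q$. From these points step 1) fails whenever $p<q$.*

*Proof.* In a), VF returns one of the $p$ best vertices.

For b), choose $x^{(q)}\in X$ near $\bar x$ with exactly $j_1,\dots,j_q$ active. Put $x^{(l-1)}=x^{(l)}-\delta_ld_{l-1}$ with small $\delta_l>0$. Exactly $j_1,\dots,j_{l-1}$ are active at $x^{(l-1)}$. So $x^{(0)}$ is interior, and VF runs from it through $x^{(1)},\dots,x^{(q)}$. A pivot step changes $\Delta$ by at most one. ∎

## 3 The Random Problem Seen from its Optimal Vertex

The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed, and $\asymp$ means equality up to constant factors. In Sections 3–5, $k$ is an integer and the ratios $1/k$, $k/n$, $n/m$ are sufficiently small. No constant depends on how small they are. An event is *likely* if its probability is at least $1-Ce^{-ck}$.

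Put $D=n-1$. Let $\sigma$ be the uniform distribution on the sphere of radius $\sqrt D$ in $\mathbb R^D$. It is subgaussian and has identity covariance. We use the following standard results.

**(T1)** If $f$ is an $L$-Lipschitz function of independent vectors that are standard Gaussian or have law $\sigma$, then $Ee^{f-Ef}\le e^{CL^2}$ [11].

**(T2)** Let $G$ have $q$ independent rows with law $\sigma$, let $\Pi$ be a fixed orthogonal projection, and let $t\ge\sqrt q$. With probability at least $1-Ce^{-ct^2}$ we have $\|G\Pi\|\le C(t+\sqrt{\operatorname{rank}\Pi})$ and, if $t\le\sqrt n$, also $\|GG^T/D-\mathrm{Id}\|\le Ct/\sqrt n$ [20].

**(T3)** For a centred Gaussian measure, the measure of an intersection of symmetric slabs is at least the product of their measures [16].

**(T4)** A symmetric convex body $P\subset\mathbb R^d$ and its polar satisfy $\operatorname{vol}P\cdot\operatorname{vol}P^\circ\le C^d/d!$ (Blaschke–Santaló, see [15]).

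**(T5)** Let $G,\gamma,\gamma'$ have independent standard Gaussian entries, let $S_1,S_2$ be compact, and let $\vartheta$ be a fixed vector. Gordon's inequality, in the form given in [19], states

$$P\Big(\min_{\mu\in S_1}\max_{\zeta\in S_2}\mu^T(\vartheta-G\zeta)<0\Big)\le 2P\Big(\min_{\mu\in S_1}\max_{\zeta\in S_2}\big[\mu^T(\vartheta-|\zeta|\gamma')+|\mu|\gamma^T\zeta\big]\le0\Big).$$

Write $x_{opt}=\mathbf e/h$ with $|\mathbf e|=1$, and put $\kappa=h^{-2}-1$. Let $\operatorname{cap}(h)$ be the probability that a uniform unit vector $a$ satisfies $\mathbf e^Ta>h$. The density of $\mathbf e^Ta$ is $f(t)\asymp\sqrt n\,(1-t^2)^{(n-3)/2}$. We use the usual estimate

$$\operatorname{cap}(h)\asymp \frac{f(h)(1-h^2)}{nh}\qquad(h\ge n^{-1/2}). \tag{2}$$

**Lemma 2:** *With probability at least $1-Ce^{-cn}$, the vertex $x_{opt}$ exists, $\operatorname{cap}(h)\asymp n/m$, $h\ge n^{-1/2}$, and $\kappa\asymp n^4\varepsilon_0$. In particular, $\kappa/n\le C/\ln(m/n)$ is small.*

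*Proof.* By Wendel's formula [21], $X$ is unbounded with probability $2^{1-m}\sum_{i<n}\binom{m-1}{i}\le e^{-cn}$.

The next argument is in the spirit of [7]. Let $F(t)$ be the probability that the problem with only $n$ constraints has an optimal vertex whose cap has measure at most $t$. With $M$ constraints, the cap measure has the law $\binom Mn(1-t)^{M-n}dF(t)$, whose mass is at most one. Taking $M=\lceil n/t\rceil$ gives $F(t)\le(4t)^n$. Therefore

$$P\big(\operatorname{cap}(h)\le\delta n/m\big)\le(4e\delta)^n,\qquad P\big(j\le \tfrac mn\operatorname{cap}(h)\le j+1\big)\le\big(4e(j+1)e^{-j/2}\big)^n .$$

This proves $\operatorname{cap}(h)\asymp n/m$, which forces $h\ge n^{-1/2}$.

Put $u=\frac D2\ln(1+1/\kappa)\ge Dh^2/2$. By (2), $u=\ln(m/n)-\ln(h\sqrt n)+O(1)$, where $1\le h\sqrt n\le\min(\sqrt n,2\sqrt u)$. Hence $u\asymp\ln(m/n)$ and $|u-\ln(m/n)|\le Cn$. It follows that $1/\kappa=e^{2u/D}-1\asymp(m/n)^{2/D}-1$. ∎

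From now on we condition on an $x_{opt}$ as in Lemma 2 and on its basis, which we number $1,\dots,n$. Identify $\mathbf e^\perp$ with $\mathbb R^D$ and write

$$a_j=t_j\mathbf e+\sqrt{(1-t_j^2)/D}\;g_j,\qquad |g_j|=\sqrt D .$$

Only the direction of $v$ matters. We may therefore give $v$ a density proportional to $e^{-\Phi(v)}$, where $\Phi(v)=\sqrt{n^2+|v|^2}$. Define positive multipliers $y_i$ and further quantities by

$$v=\sum_{i\le n}y_i\big(\mathbf e+\sqrt{\kappa/D}\,g_i\big),\qquad Y=\sum_{i\le n}y_i,\qquad \alpha_i=(1,g_i),\qquad V=\det(\alpha_1,\dots,\alpha_n).$$

Given their affine hull, $n$ uniform points on the sphere have a joint density proportional to the volume of their convex hull (Miles [14]; see also [6]). This contributes a factor $|V|$, and the substitution $v\mapsto y$ contributes another. So $(y,g_1,\dots,g_n)$ has a density proportional to

$$V^2e^{-\Phi(v)}\quad\text{with respect to } dy\otimes\sigma^n \text{ on } \{y>0\}. \tag{3}$$

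The nonbasic $a_j$, $j>n$, are independent of these variables and of each other, and are uniform subject to $t_j<h$. Thus each such $g_j$ has law $\sigma$ and is independent of $t_j$.

Put $\lambda=\kappa/n^2\le1/n$ and introduce coordinates $\xi=(\tau,\zeta)\in\mathbb R\times\mathbb R^D$ by

$$x=x_{opt}+\frac\lambda h\big(\tau\mathbf e+\sqrt{D/\kappa}\,\zeta\big).$$

The constraints become

$$z_i:=-\alpha_i^T\xi\ge0\quad(i\le n),\qquad \beta_j\tau+r_j\,g_j^T\zeta\le s_j\quad(j>n), \tag{4}$$

where

$$s_j=\frac{1-t_j/h}{\lambda},\qquad \beta_j=1-\lambda s_j,\qquad r_j^2=1+\frac{s_j(2-\lambda s_j)}{n^2}.$$

The density of $s_j$ is $h\lambda f(h)r_j^{n-3}/(1-\operatorname{cap}(h))$. By (2) and Lemma 2,

$$(m-n)\cdot(\text{density of }s_j\text{ at }s)\ \begin{cases}\le Ce^{s/n}&\text{for all }s\ge0,\\ \ge c&\text{for }0\le s\le n.\end{cases} \tag{5}$$

For $s_j\le n$ we have $0\le\beta_j\le1$ and $r_j\ge1$. Finally, with $\eta_i=ny_i$,

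$$\operatorname{gap}(x)=\frac{\kappa}{n^3Y}\,\Gamma(\xi),\qquad \Gamma(\xi):=\sum_{i\le n}\eta_iz_i . \tag{6}$$

**Lemma 3:** *Fix $L$. For $v'\in\mathbb R^n$, $0\le t\le L$ and every affine function $\ell$,*

$$\int\ell(g)^2e^{-\Phi(v'+t(\mathbf e+\sqrt{\kappa/D}\,g))}\,d\sigma(g)\asymp e^{-\Phi(v')}\int\ell^2\,d\sigma,$$

*with constants depending only on $L$.*

*Proof.* We have $|\nabla\Phi|\le1$ and $\|\nabla^2\Phi\|\le1/n$. So the increment $W$ of $\Phi$ satisfies $|W|\le L+L^2+L|q^Tg|$ for a fixed $q$ with $|q|\le1$. Since $\int\ell^4\le C(\int\ell^2)^2$, the Cauchy–Schwarz inequality gives $\int\ell^2e^{\pm W}\le C\int\ell^2$. The lower bound follows from $(\int\ell^2)^2\le\int\ell^2e^{W}\int\ell^2e^{-W}$. ∎

Order the basis so that $y_1\le\dots\le y_n$, and put $w_i=k/\eta_i$.

**Lemma 4:** *It is likely that $\|(g_1,\dots,g_n)\|\le C\sqrt n$ and that $y$ is regular, by which we mean*

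$$Y\asymp n,\quad \sqrt\kappa\,y_n\le Cn,\quad \eta_k\le Ck,\quad w_i\le \frac{Ck}{i}\ \ (i\ge k),\quad \prod_{i\le k}(1+w_i)\le e^{Ck}.$$

*Proof.* We start with the unordered variables. Let $\psi(y)=\int V^2e^{-\Phi(v)}d\sigma^n$. Since $V$ is affine in each $g_i$, Lemma 3 shows that $\psi$ changes by at most a constant factor when one $y_i$ varies in $[0,L]$. Also $\psi(0)=n!\,e^{-n}$, so $\int\psi\ge c^nn!$.

Let $P_0$ be the law under which all variables are independent, the $y_i$ are standard exponential, and the $g_i$ have law $\sigma$. Since $V^2\le n^n$ and $\Phi(v)\ge Y$, the law (3) has density at most $e^{Cn}$ with respect to $P_0$. With (T2), this yields the norm bound and $Y\asymp n$.

By the choice of $\Phi$, we have $|v|\le Cn$ with probability at least $1-e^{-n}$. If also $\sqrt\kappa\,y_i>Mn$, then, given the other variables, $g_i/\sqrt D$ is confined to a ball of radius $C/M$. Under $P_0$ this has probability at most $(C/M)^{D-1}$. A large $M$ gives the bound on $y_n$.

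For a large constant $L$, the bound on $Y$ implies that at least $n/2$ multipliers lie in $[0,L]$. Condition on the set of their indices and on the remaining multipliers. Given any of the others, each of them has a density between $c$ and $C$ on $[0,L]$. For $t\le n$, the number of $\eta_i\le t$ therefore lies stochastically between $\mathrm{Bin}(\lceil n/2\rceil,ct/n)$ and $\mathrm{Bin}(n,Ct/n)$.

After ordering, this gives $P(\eta_k>Ck)\le e^{-k}$ and $P(\eta_i<ci)\le e^{-i}$. Successive conditioning also gives

$$E\prod_{i:\,\eta_i\le k}(1+k/\eta_i)^{1/2}\le(1+Ck/n)^n .$$

Markov's inequality finishes the proof. ∎

Let $u_1,\dots,u_n$ be the edge directions at $x_{opt}$, defined by $\alpha_l^Tu_i=-\delta_{il}$. Write $\operatorname{Gr}(u_I)$ for the Gram determinant of the $u_i$, $i\in I$.

**Lemma 5:** *For regular $y$ and $|I|=d$, we have $E[\operatorname{Gr}(u_I)\mid y]\le C^d/d!$.*

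*Proof.* Put $Q(S)=\int\operatorname{Gr}(\alpha_S)e^{-\Phi(v)}d\sigma^n$ and $[n]=\{1,\dots,n\}$. By Jacobi's identity, $\operatorname{Gr}(u_I)=\operatorname{Gr}(\alpha_{I^c})/V^2$. So the expectation equals $Q(I^c)/Q([n])$.

Adding an index $i\notin S$ multiplies $\operatorname{Gr}(\alpha_S)$ by $|\Pi\alpha_i|^2$, where $\Pi$ is an orthogonal projection of rank $r=n-|S|$. For $i\in\{1,2\}$ we have $y_i\le1$, and Lemma 3 gives $Q(S\cup\{i\})\asymp r\,Q(S)$.

For arbitrary $i$, fix all other vectors. The weight $e^{-\Phi(v)}$ depends on $g_i$ through a single coordinate $q^Tg_i$, and it varies by a factor of at most $e^{2\sqrt\kappa y_i}\le e^{Cn}$. The component of $g_i$ orthogonal to $q$ is shorter than $\delta\sqrt D$ with $\sigma$-probability at most $\delta^{D-1}$. Under the weighted law it therefore has length at least $c\sqrt D$ with probability at least $1/2$.

The weighted law is invariant under orthogonal maps fixing $q$. Hence the second moment matrix of $\alpha_i$ dominates $c$ times the projection onto a subspace of codimension two. So $Q(S\cup\{i\})\ge c(r-2)Q(S)$.

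Now let $S=I^c\setminus\{1,2\}$ and $d'=n-|S|\le d+2$. Adding the missing indices, with $1$ and $2$ last, gives $Q([n])\ge c^{d'}d'!\,Q(S)$. On the other hand, $Q(I^c)\le C(d'!/d!)\,Q(S)$. ∎

## 4 Upper Bounds from Stochastic Geometry

Throughout this section we condition on a regular $y$. The feasible points with $\Gamma\le k^3$ are the feasible points of the simplex

$$T=\operatorname{conv}(0,b_1,\dots,b_n),\qquad b_i=k^2w_iu_i .$$

Write $w_I=\prod_{i\in I}w_i$, and likewise for other weights. Lemma 5 gives

$$E\operatorname{Gr}(b_I)\le \frac{C^dk^{4d}}{d!}\,w_I^2\qquad(|I|=d). \tag{7}$$

The auxiliary weights $\omega_i=\max(1,(i/k)^{1/4})$ satisfy, for $L\ge1$,

$$\sum_ie^{-\omega_i^2/2}\le Ck,\qquad \sum_{i>Lk}\omega_i^2w_i^2\le \frac{Ck}{\sqrt L},\qquad \prod_i(1+\omega_i^2w_i^2)\le e^{Ck}. \tag{8}$$

Let $B$ be the unit ball. Let $\mathcal W(S)=E\sup_{\xi\in S}\gamma^T\xi$, with $\gamma$ standard Gaussian, be the Gaussian width of $S$. A Gaussian vector is a vector with law $\sigma$ times an independent scalar of mean at least $1/2$. So Jensen's inequality gives, for fixed coefficients $r=(r_j)$ and nonbasic $g_j$,

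$$E\sup_{\xi\in S}\sum_jr_jg_j^T\zeta\le2|r|\,\mathcal W(S). \tag{9}$$

**Lemma 6:** *It is likely that $\mathcal W(T\cap\rho B)\le C\rho\sqrt k$ for all $\rho\ge k$.*

*Proof.* Let $\Sigma=\mathrm{Id}+k^{-3}\sum_i\omega_i^2b_ib_i^T$. By (7) and (8),

$$E\det\Sigma\le\sum_I\frac{(Ck)^{|I|}}{|I|!}\,\omega_I^2w_I^2\le e^{Ck}.$$

So $\det\Sigma\le e^{Ck}$ is likely. Put $\mathcal P=\{\gamma:|\gamma^Tb_i|\le k^{3/2}\text{ for all }i\}$. Under $N(0,\Sigma^{-1})$, the variable $k^{-3/2}\gamma^Tb_i$ has variance at most $\omega_i^{-2}$. By (T3), $\mathcal P$ has measure at least $\prod_i(1-e^{-\omega_i^2/2})\ge e^{-Ck}$ under this law.

The standard Gaussian density is at least $(\det\Sigma)^{-1/2}$ times that of $N(0,\Sigma^{-1})$. So $\mathcal P$ also has standard Gaussian measure at least $e^{-Ck}$, and (T1) gives $E\operatorname{dist}(\gamma,\mathcal P)\le C\sqrt k$. Finally, $\gamma^T\xi\le k^{3/2}+\rho\operatorname{dist}(\gamma,\mathcal P)$ on $T\cap\rho B$. ∎

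**Lemma 7:** *It is likely that every feasible $\xi\in T$ satisfies $|\xi|\le\rho:=C_1k$.*

*Proof.* We use a small-ball argument in the manner of [13]. Average the identity $\tau=-z_i-g_i^T\zeta$ over $i>n/2$. For these indices $\eta_i\ge cn$, so Lemma 4 gives

$$|\tau|\le Ck^3/n^2+C|\zeta|\le k+C|\zeta|\qquad\text{on }T. \tag{10}$$

Let $\ell=Lk$, with a large integer constant $L$. By (5), it is likely that $\ell$ nonbasic constraints have $s_j\le\rho_0:=C\ell$. Condition on the basis data and on the $s_j$, and select $\ell$ such constraints.

Put $Z=\{\xi\in T:|\zeta|=\rho_0\}$. By (10) and Lemma 6, $\mathcal W(Z)\le C\rho_0\sqrt k$. A feasible point of $Z$ satisfies $g_j^T\zeta\le C'\rho_0$ for all selected $j$, with $C'$ independent of $L$. It is therefore a zero of

$$F(\xi)=\sum_{j\text{ selected}}(g_j^T\zeta-C'\rho_0)_+ .$$

Since $n$ is large, $g_j^T\zeta/\rho_0$ is nearly standard normal, and $EF(\xi)\ge c\ell\rho_0$ on $Z$. Symmetrization, the contraction principle [12] and (9) give

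$$E\inf_ZF\ge c\ell\rho_0-C\rho_0\sqrt{\ell k}\ge c\ell\rho_0/2$$

for large $L$. The infimum is $\rho_0\sqrt\ell$-Lipschitz in the $g_j$. By (T1), it is likely to be positive.

The feasible part of $T$ is convex and contains $0$. Hence $|\zeta|<\rho_0$ on it, and (10) bounds $\tau$. ∎

A set $J$ of nonbasic constraints *meets* a set $S$ if some $\xi\in S$ satisfies all of them with equality. Put $s(J)=\sum_{j\in J}s_j$.

**Lemma 8:** *It is likely that every $J$ meeting $T\cap\rho B$ is admissible, by which we mean $|J|\le C_2k$ and $s(J)\le C_2k^2$.*

*Proof.* Condition on basis data satisfying Lemma 6. Let $d=|J|$ and $Z_J=\sup_{T\cap\rho B}\sum_{j\in J}r_jg_j^T\zeta$. If $J$ meets $T\cap\rho B$, then summing its equations and using $\lambda\rho\le1/4$ gives

$$\tfrac34s(J)\le d\rho+Z_J .$$

Given the $s_j$, (9) and (T1) yield $Ee^{Z_J/\rho}\le e^{Ck+C|r|^2}$, where $|r|^2\le d+2s(J)/n^2$. So $J$ meets $T\cap\rho B$ with conditional probability at most $\exp(Ck+Cd-s(J)/(2\rho))$. By (5) and $\rho\le n/8$,

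$$E\sum_{J\text{ meets }T\cap\rho B}e^{|J|+s(J)/(4\rho)}\le e^{Ck}\sum_d\frac1{d!}\Big(C\int_0^\infty e^{s/n-s/(4\rho)}ds\Big)^d\le e^{Ck}.$$

Apply Markov's inequality. ∎

For $S\subset[n]$ put $T_S=\operatorname{conv}(0,b_i:i\in S)$. Let $M(S,d)$ be the number of admissible $d$-sets that meet $T_S\cap\rho B$.

**Lemma 9:** *Let $I'\subset S$ with $|I'|\le C_2k$. Put $\tilde\omega_i=1$ on $I'$ and $\tilde\omega_i=\omega_i$ elsewhere. Then*

$$EM(S,d)\le e^{Ck}\Big(\sum_{I\subset S,\ |I|=d}\tilde\omega_I^2w_I^2\Big)^{1/2}.$$

*Proof.* We may assume $1\le d\le C_2k$. Fix a $d$-set $J$ and all the vectors $g_j$, basic and nonbasic. Consider the compact convex set

$$\mathcal K=\big\{((g_j^T\zeta)_{j\in J},\tau):\xi\in T_S\cap\rho B\big\}\subset\mathbb R^{d+1}.$$

For given $s=(s_j)_{j\in J}$, the equations $\phi_j=(s_j-\beta_j\tau)/r_j$ describe a line in $(\phi,\tau)$-space. The set $J$ meets $T_S\cap\rho B$ exactly when this line hits $\partial\mathcal K$. Differentiation gives

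$$\frac{\partial\phi_j}{\partial s_j}=\frac{1+s_j/n^2+\lambda\tau+\tau/n^2}{r_j^3},$$

and the numerator is at least $1/2$ for $|\tau|<n/4$. In this slab, $s_j$ is therefore a smooth function of $(\phi_j,\tau)$.

For admissible $s$ we have $r_j^2\le3$. Hence $|\partial s_j/\partial\phi_j|\le C$ and $|\partial s_j/\partial\tau|\le C(1+s_j/n)$. The $d$-dimensional Jacobian of $(\phi,\tau)\mapsto s$ is thus at most $C^d(1+d+s(J)/n)\le e^{Ck}$. By the area formula, the admissible $s$ whose lines hit $\mathcal K$ have Lebesgue measure at most $e^{Ck}$ times the surface area of $\mathcal K$.

This surface area is at most twice the sum of the volumes of the $d+1$ coordinate projections of $\mathcal K$. Each projection lies in $P=\operatorname{conv}(\pm Gb_i:i\in S)$. Here $G$ has the rows $(0,g_j)$, $j\in J$, with at most one of them replaced by $(1,0)$.

We bound $\operatorname{vol}P$ by the argument of Gluskin [8] and Ball and Pajor [5]. Put $\Sigma=\sum_{i\in S}\tilde\omega_i^2(Gb_i)(Gb_i)^T$. If $\Sigma$ is singular, the volume is zero. Otherwise $|\Sigma^{-1/2}Gb_i|\le1/\tilde\omega_i$. By (T3) and (8), the polar of $\Sigma^{-1/2}P$ has Gaussian measure, and hence volume, at least $e^{-Ck}$. So (T4) gives

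$$\operatorname{vol}P\le e^{Ck}\sqrt{\det\Sigma}\,/\,d!\,.$$

The rows of $G$ are independent and have second moment matrices bounded by $\mathrm{Id}$. Averaging over them gives $E\det(Gb_I)^2\le d!\operatorname{Gr}(b_I)$. The Cauchy–Binet formula and (7) now yield

$$E\sqrt{\det\Sigma}\le C^dk^{2d}\Big(\sum_I\tilde\omega_I^2w_I^2\Big)^{1/2}.$$

By (5), summation over $J$ and the densities of the $s_j$ contribute a factor of at most $e^{Ck}/d!$. Finally, $k^{2d}/(d!)^2\le e^{2k}$. ∎

A vertex of $X$ in $T$ is determined by its set $I=\{i:z_i>0\}$ of released basic constraints and its set $J$ of active nonbasic constraints. Here $|I|=|J|=\Delta$. Summing Lemma 9 over all $I$ would lose a logarithm, because $\sum_{i>k}w_i$ can be of order $k\ln(n/k)$. The next proof avoids this loss by first showing that few released constraints have large multipliers.

**Lemma 10:** *It is likely that $T$ contains at most $e^{Ck}$ vertices of $X$.*

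*Proof.* By Lemmas 7 and 8, we need only count vertices in $\rho B$ with admissible $J$. Put $L_l=\exp(4^l)$ for $l\ge0$, and let $q_l$ be the number of $i\in I$ with $i>kL_l$.

*Step 1.* Fix $l\ge1$ and put $\Lambda=L_{l-1}$, so that $L_l=\Lambda^4$. Consider a vertex with $q_l=q$ and $q_{l-1}-q_l=a$. Let

$$I'=\{i\in I:i\le k\Lambda^4\},\qquad S=I'\cup\{i:i>k\Lambda^4\}.$$

Then $M(S,|I'|+q)\ge1$. By (8), the sum of $\omega_H^2w_H^2$ over all $r$-subsets $H$ of $S\setminus I'$ is at most

$$\Lambda^{-2r}\prod_{i>k\Lambda^4}(1+\Lambda^2\omega_i^2w_i^2)\le e^{Ck}\Lambda^{-2r}.$$

A subset of $S$ of size $|I'|+q$ that omits $t$ elements of $I'$ has $q+t$ elements outside $I'$. So Lemma 9 gives

$$EM(S,|I'|+q)\le e^{Ck}\Lambda^{-q}\prod_{i\in I'}(w_i+1/\Lambda).$$

We sum this over $I'$. The $a$ elements in $(k\Lambda,k\Lambda^4]$ contribute at most

$$\frac{(k\Lambda^4)^a}{a!}\Big(\frac C\Lambda\Big)^a\le e^{Ck}\Lambda^{3a}.$$

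There are at most $C_2k$ elements in $[1,k\Lambda]$. Since $\ln\Lambda<4^l$, they contribute at most

$$4^{lC_2k}\prod_{i\le k\Lambda}\big(1+4^{-l}(w_i+1/\Lambda)\big)\le e^{Clk}.$$

So a vertex with parameters $(l,a,q)$ exists with probability at most $e^{Clk}\Lambda^{3a-q}$. For each $l$ there are at most $(C_2k+1)^2$ pairs $(a,q)$. A union bound shows that it is likely that all the vertices satisfy

$$q_l\le3(q_{l-1}-q_l)+Clk\,4^{-l}\qquad\text{for all }l\ge1 .$$

Summing over $l$ gives $\sum_{l\ge0}q_l\le4q_0+Ck\le C_3k$.

*Step 2.* Lemma 9 with $S=I'=I$ gives $EM(I,|I|)\le e^{Ck}w_I$. Let $l(i)$ be the number of $l\ge0$ with $i>kL_l$, so that $\sum_lq_l=\sum_{i\in I}l(i)$. The $w_i$ with $i>k$ and $l(i)=l$ sum to at most $Ck4^l$. Therefore

$$\sum_{I:\ \sum_lq_l\le C_3k}w_I\ \le\ 8^{C_3k}\prod_i\big(1+8^{-l(i)}w_i\big)\le e^{Ck}.$$

Markov's inequality completes the proof. ∎

## 5 A Face with Many Vertices

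Let $\mathcal F$ be the face of $X$ on which $z_i=0$ for all $i>k$. On this face only the constraints with the $k$ smallest multipliers may be released.

**Lemma 11:** *The following statements are likely.*

a) *$\Gamma\le Ck^3$ and $|\xi|\le Ck$ on $\mathcal F$, and the active nonbasic set of each vertex of $\mathcal F$ satisfies $s(J)\le Ck^2$.*

b) *$\mathcal F$ has at least $e^{ck}$ vertices, and it contains a point with $|\zeta|\ge ck$.*

c) *Some vertex of $\mathcal F$ has $\Delta\ge ck$.*

*Proof.* Condition on a regular $y$ and on $g_{k+1},\dots,g_n$. Let $\mathcal E$ be the $k$-dimensional subspace $\{\xi:z_i=0\text{ for }i>k\}$. Let $P_\sigma$ be the law obtained by making $g_1,\dots,g_k$ independent with law $\sigma$. We first show that events which are likely under $P_\sigma$ remain likely under the true law.

The true density with respect to $P_\sigma$ is proportional to $W\varphi$, where

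$$W=\operatorname{Gr}(\Pi_{\mathcal E}\alpha_1,\dots,\Pi_{\mathcal E}\alpha_k),\qquad \varphi=e^{-\Phi(v)+E_\sigma\Phi(v)}.$$

For a projection $\Pi$ of rank $r$ we have $E_\sigma|\Pi\alpha_i|^2=r$, and (T1) gives $E_\sigma|\Pi\alpha_i|^4\le r^2+Cr$. Writing $W$ as a product of successive squared distances, we get $E_\sigma W=k!$ and $\|W\|_2\le k^Ck!$.

Since $y_k\le Ck/n$, the function $\Phi(v)$ is $Ck^{3/2}/n$-Lipschitz in $(g_1,\dots,g_k)$. So $\|\varphi^{\pm1}\|_4\le e^{Ck^3/n^2}$. Hölder's inequality and $E_\sigma[W\varphi]\ge(E_\sigma W)^2/E_\sigma[W/\varphi]$ give, for every event $\mathcal A$,

$$P(\mathcal A)\le k^Ce^{Ck^3/n^2}P_\sigma(\mathcal A)^{1/4}. \tag{11}$$

This suffices because $k/n$ is small.

a) By (T2) and (11), it is likely that $\sum_{i\le k}|z_i|\le Ck|\xi|$ on $\mathcal E$. Then $\Gamma\le Ck^2|\xi|$ on $\mathcal F$. Apply Lemmas 4, 7 and 8 with $Lk$ in place of $k$. A point of $\mathcal F$ with $\Gamma=(Lk)^3$ would satisfy $(Lk)^3\le CC_1Lk^3$, which is false for a large constant $L$. By convexity, $\Gamma<(Lk)^3$ on $\mathcal F$. The other two bounds follow from those lemmas.

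b) Choose a $(k-1)$-dimensional subspace $\mathcal E_0\subset\mathcal E\cap\{\tau=0\}$, a unit vector $u\in\mathcal E_0$, and $\rho'=c_1k$ with $c_1$ small. We show that, under $P_\sigma$, it is likely that

$$S_2=\{\zeta\in\mathcal E_0:|\zeta|\le\rho',\ u^T\zeta\ge\rho'/4\}$$

contains a feasible point. Our use of (T5) for this purpose is similar to [18].

Nonbasic constraints with $s_j>r_j\rho'\sqrt D$ hold throughout $S_2$, and we discard them. The remaining nonbasic constraints satisfy $r_j^2\le1+2r_j/\sqrt n$, hence $r_j^2\le2$.

For these constraints and for $j\le k$, multiply $g_j$ by an independent scalar to make it standard Gaussian. Let the projections of these Gaussian vectors onto $\mathcal E_0$ be the rows of $G$. Let $\chi_j$ be the lengths of the complementary components. They are independent of $G$ and have at least $D/2$ degrees of freedom. A point of $S_2$ is feasible if $G\zeta\le\vartheta$, where

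$$\vartheta_j=0\quad(j\le k),\qquad \vartheta_j=\frac{s_j\chi_j}{r_j\sqrt D}\quad(j>n).$$

If $S_2$ contains no such point, separation gives a unit vector $\mu\ge0$ with $\max_{S_2}\mu^T(\vartheta-G\zeta)<0$. Apply (T5) conditionally on $\vartheta$, with $S_1$ the set of nonnegative unit vectors.

It is likely that some $\zeta\in S_2$ with $|\zeta|=\rho'$ has $\gamma^T\zeta\ge0.9\rho'\sqrt k$, because $\sqrt{15}/4>0.9$. So it is enough to show that the following is likely:

$$\sum_j(\gamma_j'-\vartheta_j/\rho')_+^2\le0.7k .$$

The $k$ basic terms have mean $1/2$ each and are likely to sum to at most $0.6k$. For the others, use $Ee^{(\gamma_j'-a)_+^2/4}\le1+e^{-a^2/2}$ for $a\ge0$, together with

$$E\big[e^{-\vartheta_j^2/(2\rho'^2)}\mid s_j\big]\le\Big(1+\frac{s_j^2}{r_j^2D\rho'^2}\Big)^{-D/4}\le e^{-s_j^2/(16\rho'^2)}.$$

By (5), a quarter of their sum has exponential moment at most

$$\exp\Big(C\int_0^\infty e^{s/n-s^2/(16\rho'^2)}ds\Big)\le e^{C\rho'}.$$

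Their sum therefore exceeds $0.1k$ with probability at most $e^{Cc_1k-k/40}$. This proves the assertion about $S_2$ when $c_1$ is small.

By (11), Fubini's theorem and Markov's inequality, it is likely that $\max_{\mathcal F}u^T\zeta\ge\rho'/4$ for at least half of the unit vectors $u\in\mathcal E_0$. By a), the maximum is attained at a vertex of norm at most $Ck$. One such vertex serves a set of directions of measure at most $e^{-ck}$. This proves b).

c) By (5), the expected number of $d$-sets $J$ with $s(J)\le Ck^2$ is at most $e^{Ck^2/n}(Ck^2)^d/(d!)^2$. A vertex of $\mathcal F$ has $I\subset[k]$. The expected number of possible pairs $(I,J)$ with $d\le\delta k$ is thus at most

$$e^{Ck^2/n}\Big(1+\sum_{1\le d\le\delta k}(Ck/d)^{3d}\Big).$$

For small $\delta$ and $k/n$, this is at most the square root of the bound in b). So it is likely that some vertex has $d>\delta k$. ∎

We next show that VF can be steered onto many of the wrong constraints of such a vertex.

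**Lemma 12:** *With probability at least $1-Ce^{-ck}-Ce^{-c\sqrt n}$, some vertex of $\mathcal F$ satisfies the hypothesis of Lemma 1b) with $q\ge ck$.*

*Proof.* Rescale $v$ to $v=\mathbf e+\sqrt\epsilon\,\bar g$, where $\epsilon=\kappa/D$ and $\bar g=\sum_iy_ig_i/Y$. We first bound $\bar g$.

Integrating out $Y$ in (3) shows that $(y/Y,g_1,\dots,g_n)$ has a density proportional to $V^2(1+\epsilon|\bar g|^2)^{-n/2}$. The second factor decreases in $|\bar g|$, so removing it can only increase $P(|\bar g|>C)$. Without it, $y/Y$ is uniform on the simplex, and $|y/Y|\le C/\sqrt n$ fails with probability at most $Ce^{-c\sqrt n}$. The $g_i$ then have density at most $e^n$ with respect to $\sigma^n$, so (T2) bounds their matrix norm by $C\sqrt n$. Hence $|\bar g|\le C$ with probability at least $1-Ce^{-c\sqrt n}$.

Take the vertex of Lemma 11c). Since $s(J)\le Ck^2$, it has a set $J_0$ of at least $ck$ active nonbasic constraints with $s_j\le Ck$. For these, $1/2\le\beta_j\le1$ and $r_j^2=1+O(k/n^2)$.

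Let $A_0$ have the rows $a_j/h=\beta_j\mathbf e+r_j\sqrt\epsilon\,g_j$, $j\in J_0$. By (5), it is likely that only $O(k)$ nonbasic constraints have $s_j\le Ck$. Applying (T2) to all of these at once gives

$$A_0A_0^T=\beta\beta^T+\kappa(\mathrm{Id}+H),\quad \|H\|\le C\sqrt{k/n},\qquad A_0v=\beta+\epsilon\,\nu,\quad |\nu|\le C\sqrt k .$$

Let $J'\subset J_0$ with $|J'|\le|J_0|/2$, and let $d$ be the projection of $v$ onto $\{a_j:j\in J'\}^\perp$. We claim that $a_j^Td>0$ for some $j\in J_0\setminus J'$. Repeated application of this claim proves the lemma.

Write $d=v-A_0^T\mu$ with $\mu$ supported on $J'$, and put $\theta=\mathbf e^Td=1-\beta^T\mu$. Then

$$A_0d=\theta\beta+\epsilon\nu-\kappa(\mathrm{Id}+H)\mu .$$

The rows in $J'$ vanish, so $\kappa|\mu|\le C\sqrt k(|\theta|+\epsilon)$. Suppose that all other rows are nonpositive. If $\theta>0$, those rows give

$$c\theta\sqrt k\le\epsilon|\nu|+\kappa\|H\|\,|\mu|,$$

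and hence $\theta\le C\epsilon$. If $\theta\le0$, then $|d|^2=v^Td\le\theta+\sqrt\epsilon\,|\bar g|\,|d|$ gives $\theta\ge-C\epsilon$.

In both cases $|\mu|\le C\sqrt k/n$. Thus $1=\theta+\beta^T\mu\le C(\kappa+k)/n$, which is impossible because $\kappa/n$ and $k/n$ are small. ∎

## 6 Results for the Safety Region and the Number of Iterations

In both theorems the data follow uni-RSM, and $c,C>0$ are suitable absolute constants. Every event stated includes the existence of $x_{opt}$.

**Theorem 13:** *Let $m\ge Cn$ and $C\le k\le cn$, and put $\varepsilon=k^3\varepsilon_0$. With probability at least $1-e^{-ck}$:*

a) *$e^{ck}\le N(\varepsilon)\le e^{Ck}$.*

b) *The maximum of $\Delta(x)$ over the vertices with gap at most $\varepsilon$ lies between $ck$ and $Ck$.*

c) *The maximum of $|x-x_{opt}|/|x_{opt}|$ over the feasible points with gap at most $\varepsilon$ lies between $ck\sqrt{n\varepsilon_0}$ and $Ck\sqrt{n\varepsilon_0}$.*

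*Consequently, if $m\ge Cn$ and $C\le\ln N\le cn$, then with probability at least $1-N^{-c}$,*

$$c\,\varepsilon_0(\ln N)^3\le U_N\le C\,\varepsilon_0(\ln N)^3 .$$

*Proof.* By (6) and Lemmas 2 and 4, $\operatorname{gap}\asymp\varepsilon_0\Gamma$. The upper bounds follow from Lemmas 7, 8 and 10, applied with a large constant multiple of $k$. The lower bounds follow from Lemma 11, applied with a small constant multiple of $k$.

For c), note that $|x-x_{opt}|/|x_{opt}|$ lies between $\lambda\sqrt{D/\kappa}\,|\zeta|$ and $\lambda\sqrt{D/\kappa}\,|\xi|$, and that $\lambda\sqrt{D/\kappa}\asymp\sqrt{n\varepsilon_0}$. The bounds on $U_N$ follow from a), with $k$ a small and then a large multiple of $\ln N$. ∎

Parts b) and c) show that the scaling exponent in the sense of [2] is 3 in this range, both for the distance between bases and for the Euclidean distance.

Let $R(m)\ge2$ and put $R'=-1/\ln(1-1/R(m))$, so that $R(m)-1\le R'\le R(m)$.

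**Theorem 14:** *Let $m\ge Cn$.*

a) *Let $C\le p\le cn$. With probability at least $1-e^{-c\sqrt p}$ there is an interior point with gap at most $Cp^3\varepsilon_0$ from which VF returns a vertex more than $p$ pivot steps away from $x_{opt}$. On this event, for every pivot rule,*

$$K(p)\ge R'\Big(\ln\frac{G_0}{\varepsilon_0}-3\ln p-C\Big).$$

b) *Let $C\le\ln p\le cn$. With probability at least $1-p^{-c}$, for every improving pivot rule,*

$$K(p)\le1+R'\Big(\ln\frac{G_0}{\varepsilon_0}-3\ln\ln p+C\Big)_+ .$$

*Proof.* For a), apply Lemmas 11a) and 12 with $k$ a large multiple of $p$, and then Lemma 1b). The resulting point satisfies (1) as long as $e^{-l/R'}G_0\ge Cp^3\varepsilon_0$. For b), combine Lemma 1a) with the lower bound on $U_p$ in Theorem 13. ∎

To compare with [9], let $G_0\asymp1$. We have

$$\ln\frac1{\varepsilon_0}=\begin{cases}\dfrac{2}{n-1}\ln m+O_n(1)& n\text{ fixed},\ m\to\infty,\\[2mm] 3\ln n+\ln\ln(m/n)+O(1)& Cn\le m\le e^n .\end{cases}$$

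For every sufficiently large fixed $n$, the order $R(m)\ln m$ in [9] is therefore the best that (1) can guarantee, even with $cn$ pivot steps after every test. For $m\ge Cn$ polynomial in $n$, the guaranteed number has order $R(m)\ln n$ with the probabilities stated above. This remains so with $n^{1-\delta}$ improving pivot steps per test, for any fixed $0<\delta<1$.

**Remark:** The constants are not explicit, so the theorems do not cover small dimensions. Theorem 14 places the saving from $p$ pivot steps between about $3R(m)\ln\ln p$ and $3R(m)\ln p$ iterations. We do not determine where a given pivot rule lies in this range.
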